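# The value of a warm start in first-order augmented Lagrangian methods with a fixed penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classical augmented Lagrangian method with a fixed penalty parameter $\rho$. The problem is to minimize a smooth convex function over the intersection of a simple compact convex set and an affine manifold, and a Lagrange multiplier is assumed to exist. We ask how much is saved by warm-starting the subproblems, which need not be strongly convex. The target is a multiplier at which the gradient of the augmented dual function has norm at most $\epsilon$. Up to constants, this is the stopping test of Lan and Monteiro.

Let $\nu\ge2$ be the initial distance to the multiplier set divided by $\rho\epsilon$, and let $\kappa$ be the order of Nesterov's iteration bound for one accurately solved subproblem. Lan and Monteiro bound the total number of inner iterations by $\mathcal O(\nu^2+\kappa\nu^{3+\xi})$ for any $\xi>0$. With a suitable schedule of accelerated inner iterations, we obtain $\mathcal O(\nu+\kappa\sqrt\nu)$ for cold starts and $\mathcal O(\nu+\kappa\log^{3/2}\nu)$ for the usual warm start. A warm start shifted toward the initial point gives $\mathcal O(\nu+\kappa\log\nu)$.

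The first and third bounds are tight when $\kappa$ exceeds an absolute constant and the penalty term has at least the Lipschitz gradient constant of the objective. The first is tight over all schedules of our inner solver. The third is tight, in unrestricted dimension, over all deterministic inner solvers that access the constraint matrix through products. In particular, every fixed penalty yields an $(\epsilon,\epsilon)$-primal-dual solution in $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ inner iterations.

**Keywords:** augmented Lagrangian method, warm start, first-order, iteration-complexity, lower bound

## 1 Introduction

We consider the convex programming problem

$$f^*:=\min\{f(x):\mathcal A(x)=0,\ x\in X\}.\tag{1}$$

Here $X\subseteq\Re^n$ is a compact convex set of diameter $D_X>0$ onto which projection is easy, $f$ is convex with $L_f$-Lipschitz gradient on $X$, and $\mathcal A:\Re^n\to\Re^m$ is affine. For a penalty parameter $\rho>0$, the augmented Lagrangian (AL) method of Hestenes [6] and Powell [14] computes an approximate solution $x_k$ of

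$$d_\rho(\lambda_k):=\min_{x\in X}\Big\{\mathcal L_\rho(x,\lambda_k):=f(x)+\langle\lambda_k,\mathcal A(x)\rangle+\frac\rho2\|\mathcal A(x)\|^2\Big\}\tag{2}$$

and then sets

$$\lambda_{k+1}=\lambda_k+\rho\mathcal A(x_k).\tag{3}$$

Its traditional advantage over the quadratic penalty method is that $\rho$ need not grow with the accuracy.

Lan and Monteiro [9] counted the inner iterations of this scheme when (2) is solved by Nesterov's optimal method [12]. Their main loop stops, in effect, when $\|\nabla d_\rho(\lambda_k)\|$ is at most a constant times a tolerance $\epsilon$. A postprocessing step then produces a near primal-dual solution. Let $D_\Lambda$ be the distance from $\lambda_0$ to the set of Lagrange multipliers, and put

$$M_\rho:=L_f+\rho\|\mathcal A\|^2,\qquad \nu:=\frac{D_\Lambda}{\rho\epsilon},\qquad \kappa:=\frac{D_X}{\epsilon}\sqrt{\frac{M_\rho}{\rho}}.\tag{4}$$

Nesterov's bound for evaluating $\nabla d_\rho$ at a single point to accuracy $\epsilon$ is of order $\kappa$. For $\nu\ge2$ and any $\xi>0$, Theorem 12 of [9] bounds the cost of the main loop by $\mathcal O(\nu^2+\kappa\nu^{3+\xi})$. This is $\mathcal O(\epsilon^{-4-\xi})$ for fixed $\rho$. Tuning $\rho$ to the accuracy gives an overall bound of $\mathcal O(\epsilon^{-7/4})$.

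Later work has reached the order $\epsilon^{-1}$, sometimes up to logarithms. Xu [21] and Tran-Dinh et al. [17] do so for objective and feasibility errors. Lu and Zhou [10], Burns and Liang [2], and Sujanani, Ghadimi and Wolkowicz [16] do so for primal-dual solutions, and [16] has neither a logarithm nor a proximal term. To our knowledge, all these bounds use a penalty that is tied to the accuracy or increased during the run. For a double-loop AL method whose penalty is independent of the accuracy, the best order we know of is $\epsilon^{-3/2}$; see Vyguzov and Stonyakin [20].

The method of [9] starts each subproblem at the approximate solution of the preceding one. Its authors point out that their analysis of (2) does not benefit from this, because (2) is not strongly convex, and they go on to add a strongly convex perturbation. We ask what the warm start is worth when nothing is added and $\rho$ is left at an arbitrary fixed value. For $\nu\ge2$, the answer is as follows.

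| Starting point for subproblem $k$ | Inner iterations to reach $\lVert\nabla d_\rho\rVert\le\epsilon$ |
|---|---|
| the initial point (cold start) | $\mathcal O(\nu+\kappa\sqrt\nu)$ |
| $x_{k-1}$ (plain warm start) | $\mathcal O(\nu+\kappa\log^{3/2}\nu)$ |
| $x_{k-1}$ shifted toward the initial point (anchored warm start) | $\mathcal O(\nu+\kappa\log\nu)$ |

Suppose that $\rho\|\mathcal A\|^2\ge L_f$ and that $\kappa$ exceeds an absolute constant. Then no schedule of our inner solver improves the first line. In unrestricted dimension, no deterministic inner solver based on matrix-vector products improves the last line, whatever its starting points and stopping rules. Thus, beyond one iteration each, about $\nu$ subproblems cost as much as $\sqrt\nu$ accurate solves without a warm start, and as much as $\log\nu$ accurate solves with the best one.

The analysis has three ingredients. First, we bound $\|\nabla d_\rho(\lambda_N)\|^2$ for arbitrary points $x_k\in X$. The bound compares $x_k$ with the average of the iterates from $k$ onward, rather than with a solution of (2), and gives this comparison the weight $(N-k)^{-2}$. Second, these averages move slowly, so the errors of consecutive warm-started solves almost cancel. The anchor removes what remains. Third, on suitable instances a small $\nabla d_\rho$ forces the solution of a linear system with condition number of order $\kappa$ to relative accuracy $1/\nu$. This is why a logarithm is necessary.

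Several of these devices have precedents. Prescribed inner iteration counts with telescoping distances appear in [17], which is the closest algorithm to ours but increases the penalty geometrically. Chen and Loris [4] use warm starts to dispense with inner stopping tests in another nested method. Van Dessel and Glineur [19] optimize schedules of inner accuracies. Averages over final segments, and parameters depending on the number of remaining iterations, are used for other methods by Shamir and Zhang [15], Jain et al. [7], and Kim and Fessler [8]. Anchoring goes back to Halpern [5]. The general lower bound uses Nemirovski's rotation argument [11]; see also Ouyang and Xu [13].

Section 2 presents the inner solver. Section 3 describes the algorithms and states the main results. Section 4 develops the technical tools, Section 5 proves the main results, and Section 6 discusses their scope.

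### 1.1 Notation and terminology

All norms are Euclidean. We write $\Pi_X$ for the projection onto $X$ and $\mathcal N_X(x)$ for the normal cone of $X$ at $x$. The linear part of $\mathcal A$ is $\mathcal A_0\ne0$, and $\|\mathcal A\|$ is its operator norm. A point $x\in X$ is an $\eta$-solution of the subproblem at $\lambda$ if $\mathcal L_\rho(x,\lambda)-d_\rho(\lambda)\le\eta$.

## 2 Nesterov's optimal method

Let $\phi$ be convex with $L_\phi$-Lipschitz gradient on $X$, where $L_\phi>0$. We use the one-projection form of Nesterov's method due to Auslender and Teboulle [1]; see also Tseng [18]. A parameter $\gamma>0$ determines both the number of iterations and the stepsizes.

**Nesterov**$(\phi,y,\gamma)$, for $y\in X$:

0) Set $K=\lceil\sqrt{8L_\phi/\gamma}\,\rceil$, $L=\gamma(K+2)(3K+1)/24$ and $p_0=z_0=y$.

1) For $j=1,\dots,K$, set $\tau_j=2/(j+1)$ and
$$q_j=(1-\tau_j)p_{j-1}+\tau_jz_{j-1},\qquad z_j=\Pi_X\Big(z_{j-1}-\frac{j}{2L}\nabla\phi(q_j)\Big),\qquad p_j=(1-\tau_j)p_{j-1}+\tau_jz_j.$$

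2) Output $p_K$.

**end**

The usual estimate for this method involves the value at $p_K$ and the distance from $z_K$. We need a version in which both refer to the output.

**Proposition 1** *The output $x$ of Nesterov$(\phi,y,\gamma)$ lies in $X$ and satisfies*

$$\phi(x)-\phi(u)\le\frac\gamma2\big(\|y-u\|^2-\|x-u\|^2\big),\qquad\forall u\in X.\tag{5}$$

*In particular, $\phi(x)-\min_X\phi\le\gamma D_X^2/2$.*

*Proof.* All iterates lie in $X$, and $L\ge\gamma K^2/8\ge L_\phi$. Put $a_j=j/2$ and $A_j=j(j+1)/4$. Then $A_j=A_{j-1}+a_j$, $\tau_j=a_j/A_j$ and $A_j\tau_j^2\le1$.

Let $l_j$ be the linearization of $\phi$ at $q_j$. Since $p_j-q_j=\tau_j(z_j-z_{j-1})$, for every $u\in X$ we have

$$\begin{aligned}A_j\phi(p_j)&\le A_{j-1}\phi(p_{j-1})+a_jl_j(z_j)+\tfrac L2\|z_j-z_{j-1}\|^2\\&\le A_{j-1}\phi(p_{j-1})+a_j\phi(u)+\tfrac L2\|z_{j-1}-u\|^2-\tfrac L2\|z_j-u\|^2.\end{aligned}$$

The first inequality uses smoothness and convexity. The second uses $l_j\le\phi$ and the fact that $z_j$ minimizes the $L$-strongly convex function $a_jl_j+\frac L2\|\cdot-z_{j-1}\|^2$ over $X$. Hence

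$$\Phi_j(u):=A_j[\phi(p_j)-\phi(u)]+\tfrac L2\|z_j-u\|^2$$

is nonincreasing in $j$ for every $u\in X$. Thus $\Phi_j(u)\le\Phi_0(u)$ and $\Phi_j(x)\ge\Phi_K(x)\ge0$. Subtracting gives

$$A_j[\phi(x)-\phi(u)]+\tfrac L2\big(\|z_j-u\|^2-\|z_j-x\|^2\big)\le\tfrac L2\|y-u\|^2,\qquad j=1,\dots,K.$$

Average these inequalities with weights $a_j/A_K$. The difference of squares is affine in $z_j$, and $\sum_ja_jz_j/A_K=x$, so it averages to $\|x-u\|^2$. Moreover, $\sum_ja_jA_j/A_K=(K+2)(3K+1)/24=L/\gamma$. This proves (5). ∎

## 3 The algorithms and main results

Subsection 3.1 recalls the termination criterion. Subsections 3.2 and 3.3 give the algorithms and their complexity, and Subsection 3.4 gives the lower bounds.

### 3.1 Termination criterion

The following conditions are in force throughout.

**A.1** Problem (1) is feasible, and hence has an optimal solution $x^*$.

**A.2** The set $\Lambda^*$ of all $\lambda^*$ satisfying $f(x)+\langle\lambda^*,\mathcal A(x)\rangle\ge f^*$ for every $x\in X$ is nonempty.

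**Definition 1** ([9]) *A pair $(x,\lambda)\in X\times\Re^m$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution of (1) if*

$$\|\mathcal A(x)\|\le\epsilon_p,\qquad \operatorname{dist}\big(0,\nabla f(x)+\mathcal A_0^*\lambda+\mathcal N_X(x)\big)\le\epsilon_d.$$

The main loop of [9] ends when it holds a pair $(x,\lambda)$ such that

$$\mathcal L_\rho(x,\lambda)-d_\rho(\lambda)\le\frac{\rho\epsilon_p^2}{128},\qquad\|\mathcal A(x)\|\le\frac{3\epsilon_p}4.\tag{6}$$

We quote the following facts from Lemma 5 and Propositions 6–8 of [9].

**Proposition 2** *The following statements hold:*

*a) $d_\rho$ is differentiable, and $\nabla d_\rho(\lambda)=\mathcal A(x_\lambda)$ for every minimizer $x_\lambda$ of $\mathcal L_\rho(\cdot,\lambda)$ over $X$;*

*b) every $\eta$-solution $x$ of the subproblem at $\lambda$ satisfies $\|\mathcal A(x)-\nabla d_\rho(\lambda)\|\le\sqrt{2\eta/\rho}$;*

*c) suppose that (6) holds and that $\tilde x$ is a $\zeta$-solution of the subproblem at $\lambda$, where $\zeta:=\min\{\rho\epsilon_p^2/128,\ \epsilon_d^2/(8M_\rho)\}$. If $\tilde x^+:=\Pi_X(\tilde x-\nabla_x\mathcal L_\rho(\tilde x,\lambda)/M_\rho)$, then $(\tilde x^+,\lambda+\rho\mathcal A(\tilde x^+))$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution.*

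By b), condition (6) implies $\|\nabla d_\rho(\lambda)\|\le7\epsilon_p/8$. Conversely, if $\|\nabla d_\rho(\lambda)\|\le5\epsilon_p/8$, then the first inequality in (6) implies the second. Up to constants, the task of the main loop is therefore to find the following object.

**Definition 2** *A multiplier $\lambda$ is $\epsilon$-stationary if $\|\nabla d_\rho(\lambda)\|\le\epsilon$.*

### 3.2 The augmented Lagrangian method with scheduled inner iterations

Our method keeps the subproblems (2) and the update (3). It prescribes where each inner solve starts and how long it runs.

**The S-AL method:**

**Input:** $\lambda_0\in\Re^m$, $x_{-1}\in X$, $\rho>0$, an integer $N\ge1$, and parameters $\theta_k\in[0,1]$ and $\gamma_k>0$.

For $k=0,\dots,N-1$:

1) Set $y_k=(1-\theta_k)x_{k-1}+\theta_kx_{-1}$.

2) Set $x_k=$ Nesterov$(\mathcal L_\rho(\cdot,\lambda_k),y_k,\gamma_k)$, with $L_\phi=M_\rho$.

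3) Set $\lambda_{k+1}=\lambda_k+\rho\mathcal A(x_k)$.

**Output:** $\lambda_N$.

An inner iteration is an iteration of the subroutine in step 2. Given $\epsilon>0$, put $\gamma_*:=\rho\epsilon^2/D_X^2$ and $\ell_N:=1+\ln N$. We consider three rules, each with an associated cost function $\mathcal I$.

| Rule | $\theta_k$ | $\gamma_k$ | $\mathcal I(N)$ |
|---|---|---|---|
| cold | $1$ | $\gamma_*(N-k)^{3/2}/(8\sqrt N)$ | $N+32\kappa\sqrt N$ |
| plain | $0$ | $\gamma_*(N-k)^2/(6\ell_N)$ | $N+7\kappa\,\ell_N^{3/2}$ |
| anchored | $1/(N-k+2)$ | $\gamma_*(N-k)^2/10$ | $N+9\kappa\,\ell_N$ |

**Theorem 3** *Let $\rho>0$, $\epsilon>0$ and $N\ge1$ be arbitrary. Under each of the three rules, the S-AL method performs at most $\mathcal I(N)$ inner iterations, and*

$$\|\nabla d_\rho(\lambda_N)\|^2\le\frac{4D_\Lambda^2}{\rho^2N^2}+\frac{\epsilon^2}2.\tag{7}$$

*In particular, $\lambda_N$ is $\epsilon$-stationary whenever $N\ge3\nu$.*

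Three comments are in order. First, the guarantee concerns the last multiplier, not an average of multipliers. Second, the anchored rule spends $\lceil\sqrt{80}\,\kappa/(N-k)\rceil$ iterations on subproblem $k$. Only the last few subproblems are therefore guaranteed to be solved accurately. Third, the accuracies that Proposition 1 guarantees under this rule add up to a quantity of order $\rho\epsilon^2N^3$. Condition (40) of [9] requires their sum to be of order $\rho\epsilon^2$.

### 3.3 A guess-and-check procedure

Only the choice of $N$ depends on $D_\Lambda$. As in [9], this dependence can be removed by guessing. Since $\mathcal I$ may grow very slowly, we double the cost rather than $N$.

**The S-AL guess-and-check procedure:**

**Input:** $\lambda_0$, $x_{-1}$, $\rho$, $\epsilon_p$, and one of the three rules.

0) Set $\epsilon=\epsilon_p/2$ and $j=0$.

1) Let $N_j$ be the largest integer $N\ge1$ with $\mathcal I(N)\le2^j\mathcal I(1)$. Run the S-AL method from $(\lambda_0,x_{-1})$ with $N=N_j$, and call its output $\lambda$.

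2) Set $x=$ Nesterov$(\mathcal L_\rho(\cdot,\lambda),x_{-1},\gamma_*/16)$. If $\|\mathcal A(x)\|\le3\epsilon_p/4$, output $(x,\lambda)$ and stop. Otherwise increase $j$ by one and go to step 1.

**end**

**Theorem 4** *Let $\rho,\epsilon_p,\epsilon_d>0$. Define $\nu$ and $\kappa$ by (4) with $\epsilon=\epsilon_p/2$, and let $N^*:=\max\{1,\lceil3\nu\rceil\}$. Then:*

*a) the procedure outputs a pair satisfying (6) after at most $12\,\mathcal I(N^*)$ inner iterations;*

*b) a further $\mathcal O(1+\kappa+M_\rho D_X/\epsilon_d)$ inner iterations give an $(\epsilon_p,\epsilon_d)$-primal-dual solution;*

*c) if $f$ is convex with $L_f$-Lipschitz gradient on all of $\Re^n$, the cost in b) can be replaced by $\mathcal O(1+\kappa+\sqrt{M_\rho D_X/\epsilon_d})$ gradient evaluations.*

**Corollary 5** *Consider the anchored rule.*

*a) For fixed problem data and any fixed $\rho>0$, an $(\epsilon,\epsilon)$-primal-dual solution is found in $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ inner iterations as $\epsilon\to0$.*

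*b) Under the assumption of Theorem 4(c), let $\rho=L_f/\|\mathcal A\|^2+D_X\epsilon_d/\epsilon_p^2$ and $\chi:=D_\Lambda\epsilon_p/(D_X\epsilon_d)$. Then an $(\epsilon_p,\epsilon_d)$-primal-dual solution is found with*

$$\mathcal O\left(\frac{\|\mathcal A\|D_X}{\epsilon_p}\log(2+\chi)+\sqrt{\frac{L_fD_X}{\epsilon_d}}+\chi+1\right)\tag{8}$$

*gradient evaluations.*

*Proof.* Part a) follows from Theorem 4(a) and (b). For b), combine Theorem 4(a) and (c) with the relations $\kappa\le2\sqrt2\|\mathcal A\|D_X/\epsilon_p$, $\nu\le2\chi$ and $M_\rho D_X/\epsilon_d=2L_fD_X/\epsilon_d+\|\mathcal A\|^2D_X^2/\epsilon_p^2$. ∎

For $\epsilon_p=\epsilon_d=\epsilon$, bound (8) has the order $\epsilon^{-1}$ of [16], and its leading term depends only logarithmically on $D_\Lambda$. The bound for the perturbed method in Theorem 19 of [9] grows with the square root of the distance to the multipliers of the perturbed problem.

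### 3.4 Lower bounds

Fix positive numbers $\rho,\epsilon,\alpha,D_X,D_\Lambda$. Let $\mathcal P$ be the class of instances of (1), in all dimensions, that satisfy A.1 and A.2 and in which:

- $f$ is linear and $\|\mathcal A\|\le\alpha$;
- $X$ is the ball of diameter $D_X$ centered at the origin;
- $\lambda_0=0$ is at distance $D_\Lambda$ from $\Lambda^*$.

On this class we take $M_\rho=\rho\alpha^2$, so that $\kappa=\alpha D_X/\epsilon$.

**Theorem 6** *Assume that $\nu\ge2$ and $\kappa\ge8$. Then:*

*a) there is an instance in $\mathcal P$ on which (3) needs at least $\nu/4$ updates to reach an $\epsilon$-stationary multiplier, however the points $x_k\in X$ are chosen;*

*b) suppose that a deterministic algorithm knows $f$, $X$ and $\mathcal A(0)$, and accesses $\mathcal A_0$ only through products with $\mathcal A_0$ and $\mathcal A_0^*$. If it returns an $\epsilon$-stationary multiplier within $T$ products on every instance in $\mathcal P$, then*

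$$T+1\ge\frac{\kappa\ln\nu}{32}.$$

**Theorem 7** *Assume that $\nu\ge2$ and $\kappa\ge8$. There are a two-dimensional instance in $\mathcal P$ and a point $x_{-1}\in X$ with the following property. Every run of the S-AL method with $\theta_k\equiv1$ that ends at an $\epsilon$-stationary multiplier performs at least $\max\{\nu/4,\ \kappa\sqrt\nu/7\}$ inner iterations. This holds for every choice of $N$ and $\{\gamma_k\}$, even one that depends on the instance.*

Consider any deterministic implementation of (2)–(3) that performs at least one inner iteration per update and a bounded number of products per iteration. By Theorem 6, its worst-case cost is $\Omega(\nu+\kappa\log\nu)$. The anchored rule is therefore optimal up to a constant factor. By Theorem 7, the cold rule is likewise optimal among cold-started schedules. Both conclusions extend to classes with $0<L_f\le\rho\alpha^2$, because these contain $\mathcal P$ and their value of $\kappa$ is larger by a factor of at most $\sqrt2$.

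## 4 Basic tools

The first subsection contains the inequality behind the upper bounds. The second describes the instances used for the lower bounds.

### 4.1 An inequality for the last multiplier

Let $x_0,\dots,x_{N-1}$ be any points of $X$, and let $\lambda_1,\dots,\lambda_N$ be generated by (3). For the analysis only, let $x_N$ be an exact minimizer of $\mathcal L_\rho(\cdot,\lambda_N)$ over $X$, and define

$$\lambda_{N+1}:=\lambda_N+\rho\mathcal A(x_N),\qquad u_k:=\frac1{N-k+1}\sum_{j=k}^Nx_j\in X,\quad k=0,\dots,N.$$

**Proposition 8** *We have*

$$\|\nabla d_\rho(\lambda_N)\|^2\le\frac{\|\lambda_{N+1}-\lambda_0\|^2}{\rho^2(N+1)^2}+\frac2\rho\sum_{k=0}^{N-1}\frac{\mathcal L_\rho(x_k,\lambda_k)-\mathcal L_\rho(u_k,\lambda_k)}{(N-k)^2}.\tag{9}$$

*Proof.* The convex function $f+\langle\lambda_{N+1},\mathcal A(\cdot)\rangle$ has the same gradient at $x_N$ as $\mathcal L_\rho(\cdot,\lambda_N)$. Hence $x_N$ minimizes it over $X$. Let $F$ be this function minus its minimum value, so that $F\ge0$ on $X$ and $F(x_N)=0$. Put

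$$g_k:=\mathcal A(u_k),\qquad F_k:=\frac1{N-k+1}\sum_{j=k}^NF(x_j).$$

Then $F_k\ge F(u_k)\ge0$ and $F_N=0$. Since $\mathcal A$ is affine, (3) gives

$$\lambda_k=\lambda_{N+1}-\rho(N-k+1)g_k.\tag{10}$$

Fix $k<N$, and write $s=N-k$ and $\delta=g_k-g_{k+1}$. The definitions of the averages imply

$$\mathcal A(x_k)=g_k+s\delta,\qquad F(x_k)=F_k+s(F_k-F_{k+1}).$$

Using (10), we obtain

$$\begin{aligned}\mathcal L_\rho(x_k,\lambda_k)-\mathcal L_\rho(u_k,\lambda_k)&=F(x_k)-F(u_k)-\rho(s+1)s\langle g_k,\delta\rangle+\rho s\langle g_k,\delta\rangle+\frac{\rho s^2}2\|\delta\|^2\\&=F(x_k)-F(u_k)+\frac{\rho s^2}2\big(\|g_{k+1}\|^2-\|g_k\|^2\big)\\&\ge s(F_k-F_{k+1})+\frac{\rho s^2}2\big(\|g_{k+1}\|^2-\|g_k\|^2\big).\end{aligned}$$

Divide by $s^2$ and use $F_k/s\ge F_k/(s+1)$. This yields

$$\frac{\mathcal L_\rho(x_k,\lambda_k)-\mathcal L_\rho(u_k,\lambda_k)}{(N-k)^2}\ge V_{k+1}-V_k,\qquad V_k:=\frac\rho2\|g_k\|^2-\frac{F_k}{N-k+1}.$$

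Now sum over $k$. By Proposition 2(a), $V_N=\frac\rho2\|\nabla d_\rho(\lambda_N)\|^2$. Also $V_0\le\frac\rho2\|g_0\|^2$, and $g_0=(\lambda_{N+1}-\lambda_0)/(\rho(N+1))$ by (10). This proves (9). ∎

The terms of the sum in (9) can be negative. Bounding each of them by the optimality gap of $x_k$ would discard the cancellation that a warm start produces. The next result keeps it.

**Lemma 9** *For any run of the S-AL method,*

$$\|\nabla d_\rho(\lambda_N)\|^2\le\frac{4D_\Lambda^2}{\rho^2(N+1)^2}+\frac1\rho\Big(\frac{2P}{(N+1)^2}+Q\Big),\tag{11}$$

*where*

$$P:=\sum_{k=0}^{N-1}\gamma_k\big(\|y_k-x^*\|^2-\|x_k-x^*\|^2\big),\qquad Q:=\sum_{k=0}^{N-1}\frac{\gamma_k\big(\|y_k-u_k\|^2-\|x_k-u_k\|^2\big)}{(N-k)^2}.$$

*If $\{\gamma_k\}$ is nonincreasing, then*

$$P\le D_X^2\Big(\gamma_0+\sum_{k=1}^{N-1}\theta_k\gamma_k\Big).\tag{12}$$

*Proof.* Let $\lambda^*$ be the point of $\Lambda^*$ nearest to $\lambda_0$. By A.2 and the identity $\mathcal L_\rho(x^*,\lambda_k)=f^*$, for $k=0,\dots,N$ we have

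$$\begin{aligned}\|\lambda_{k+1}-\lambda^*\|^2-\|\lambda_k-\lambda^*\|^2&=2\rho\big[\mathcal L_\rho(x_k,\lambda_k)-f(x_k)-\langle\lambda^*,\mathcal A(x_k)\rangle\big]\\&\le2\rho\big[\mathcal L_\rho(x_k,\lambda_k)-\mathcal L_\rho(x^*,\lambda_k)\big].\end{aligned}$$

The last expression is nonpositive for $k=N$. For $k<N$, bound it by (5) with $u=x^*$. Summing gives $\|\lambda_{N+1}-\lambda^*\|^2\le D_\Lambda^2+\rho P$, and hence

$$\|\lambda_{N+1}-\lambda_0\|^2\le4D_\Lambda^2+2\rho P.$$

Insert this in (9), and apply (5) with $u=u_k$ to each term of the sum. This proves (11).

For (12), note that $y_0=x_{-1}$. By convexity, $\|y_k-x^*\|^2\le\|x_{k-1}-x^*\|^2+\theta_kD_X^2$ for $k\ge1$. After this substitution, every $\|x_k-x^*\|^2$ with $k\ge0$ has a nonpositive coefficient in $P$. ∎

### 4.2 Instances on which stationarity locates the multiplier

**Lemma 10** *Let $\sigma:=4\epsilon/D_X$, and let $X$ be the ball of diameter $D_X$ centered at the origin. Let $\mathcal A(x)=Ax$, where $A$ is symmetric and $\|Ax\|\ge\sigma\|x\|$ for all $x$. Let $f(x)=-\langle A\lambda^*,x\rangle$ for some $\lambda^*$. Then $\Lambda^*=\{\lambda^*\}$, and every $\epsilon$-stationary $\lambda$ satisfies $\|\lambda-\lambda^*\|\le\rho\epsilon$.*

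*Proof.* The only feasible point is $0$, so $f^*=0$. The function $\langle A(\lambda-\lambda^*),\cdot\rangle$ is nonnegative on $X$ exactly when $\lambda=\lambda^*$. Thus $\Lambda^*=\{\lambda^*\}$.

If $\lambda$ is $\epsilon$-stationary, then $\|Ax_\lambda\|\le\epsilon$ by Proposition 2(a). Hence $\|x_\lambda\|\le D_X/4$, so $x_\lambda$ is interior to $X$. Its optimality condition is then $A(\lambda-\lambda^*+\rho Ax_\lambda)=0$. Therefore $\|\lambda-\lambda^*\|=\rho\|Ax_\lambda\|\le\rho\epsilon$. ∎

## 5 Convergence analysis

We prove the upper bounds in Subsection 5.1 and the lower bounds in Subsection 5.2.

### 5.1 Analysis of the S-AL method

**Proof of Theorem 3:** Write $s=N-k$, and note that $M_\rho/\gamma_*=\kappa^2$. Under the cold, plain and anchored rules, subproblem $k$ receives respectively

$$\big\lceil8\kappa N^{1/4}s^{-3/4}\big\rceil,\qquad\big\lceil\sqrt{48\ell_N}\,\kappa/s\big\rceil,\qquad\big\lceil\sqrt{80}\,\kappa/s\big\rceil$$

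iterations. The bound $\mathcal I(N)$ follows from $\sum_{s=1}^Ns^{-3/4}\le4N^{1/4}$ and $\sum_{s=1}^Ns^{-1}\le\ell_N$.

By Lemma 9, inequality (7) holds provided that

$$\frac{2P}{(N+1)^2}+Q\le\frac{\gamma_*D_X^2}2.\tag{13}$$

We verify this for each rule. In all three cases $\{\gamma_k\}$ is nonincreasing, so (12) applies.

*Cold rule.* By (12), $P\le N\gamma_0D_X^2=\gamma_*N^2D_X^2/8$. Moreover,

$$Q\le\frac{\gamma_*D_X^2}{8\sqrt N}\sum_{s=1}^Ns^{-1/2}\le\frac{\gamma_*D_X^2}4.$$

Together these give (13).

For the two warm-started rules, $\gamma_k=\omega(N-k)^2$ with $\omega$ independent of $k$. Regrouping $Q$ and dropping its last negative term gives

$$\frac Q\omega\le\|x_{-1}-u_0\|^2+\sum_{k=1}^{N-1}\Delta_k,\qquad\Delta_k:=\|y_k-u_k\|^2-\|x_{k-1}-u_{k-1}\|^2.\tag{14}$$

For $1\le k\le N-1$, put $t_k:=1/(N-k+2)$ and $w_k:=x_{k-1}-u_k$. Then $\|w_k\|\le D_X$ and

$$u_{k-1}=u_k+t_kw_k,\qquad x_{k-1}-u_{k-1}=(1-t_k)w_k.\tag{15}$$

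*Plain rule.* Here $y_k-u_k=w_k$, so (15) gives $\Delta_k\le2t_kD_X^2$. Since

$$\sum_{k=1}^{N-1}t_k=\sum_{j=3}^{N+1}\frac1j\le\ln N,$$

we obtain $Q\le\omega D_X^2(1+2\ln N)$. By (12), $P\le\omega N^2D_X^2$. The left side of (13) is thus at most $3\ell_N\omega D_X^2$, and $\omega=\gamma_*/(6\ell_N)$.

*Anchored rule.* Here $\theta_k=t_k$. Put $b_k:=u_k-x_{-1}$, so that $\|b_k\|\le D_X$. Then

$$y_k-u_k=(1-t_k)w_k-t_kb_k,\qquad b_{k-1}=b_k+t_kw_k.$$

Using (15), we find

$$\begin{aligned}\Delta_k&=-2t_k(1-t_k)\langle w_k,b_k\rangle+t_k^2\|b_k\|^2\\&=(1-t_k)\big(\|b_k\|^2-\|b_{k-1}\|^2\big)+(1-t_k)t_k^2\|w_k\|^2+t_k^2\|b_k\|^2\\&\le(1-t_k)\big(\|b_k\|^2-\|b_{k-1}\|^2\big)+2t_k^2D_X^2.\end{aligned}$$

The numbers $1-t_k$ lie in $[0,1]$ and decrease with $k$. Consequently,

$$\|b_0\|^2+\sum_{k=1}^{N-1}(1-t_k)\big(\|b_k\|^2-\|b_{k-1}\|^2\big)$$

is a convex combination of $\|b_0\|^2,\dots,\|b_{N-1}\|^2$, and is at most $D_X^2$. Also $\sum_kt_k^2\le\sum_{j\ge3}j^{-2}\le1/2$. Hence (14) gives $Q\le2\omega D_X^2$. By (12),

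$$P\le\omega D_X^2\Big(N^2+\sum_{s=1}^{N-1}\frac{s^2}{s+2}\Big)\le\frac32\,\omega N^2D_X^2.$$

The left side of (13) is therefore at most $5\omega D_X^2$, and $\omega=\gamma_*/10$.

This proves (7) in every case. If $N\ge3\nu$, its right side is at most $(4/9+1/2)\epsilon^2<\epsilon^2$. ∎

**Proof of Theorem 4:** We begin with a). By Proposition 1, the point $x$ in step 2 has optimality gap at most $\gamma_*D_X^2/32=\rho\epsilon_p^2/128$. Hence any output satisfies (6). Step 2 costs $\lceil\sqrt{128}\,\kappa\rceil\le2\mathcal I(1)$ iterations, so trial $j$ costs at most $3\cdot2^j\mathcal I(1)$.

Let $J$ be the least $j\ge0$ with $2^j\mathcal I(1)\ge\mathcal I(N^*)$. Then $N_J\ge N^*$ and $2^J\mathcal I(1)\le2\mathcal I(N^*)$. If trial $J$ is reached, Theorem 3 and Proposition 2(b) give $\|\mathcal A(x)\|\le\epsilon_p/2+\epsilon_p/8$, and the procedure stops. The total cost is at most $3\cdot2^{J+1}\mathcal I(1)\le12\,\mathcal I(N^*)$.

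For b), Proposition 1 with $\gamma=2\zeta/D_X^2$ gives a $\zeta$-solution in

$$\big\lceil2D_X\sqrt{M_\rho/\zeta}\,\big\rceil=\mathcal O(1+\kappa+M_\rho D_X/\epsilon_d)$$

iterations. Proposition 2(c) then applies.

For c), we use Theorem 2.4 of [16], specialized to the indicator function of $X$. If $\phi$ is convex with known Lipschitz gradient constant $L_\phi$ on $\Re^n$, that theorem provides $\tilde x\in X$ and $v\in\nabla\phi(\tilde x)+\mathcal N_X(\tilde x)$ with $\|v\|\le\delta$, using $\mathcal O(1+\sqrt{L_\phi D_X/\delta})$ gradient evaluations. Apply it with

$$\phi=\mathcal L_\rho(\cdot,\lambda),\qquad\delta=\min\Big\{\epsilon_d,\frac{\rho\epsilon_p^2}{128D_X}\Big\}.$$

The cost is as stated. By convexity, the optimality gap of $\tilde x$ is at most $\delta D_X\le\rho\epsilon_p^2/128$. Since $\|\nabla d_\rho(\lambda)\|\le7\epsilon_p/8$, Proposition 2(b) yields $\|\mathcal A(\tilde x)\|\le\epsilon_p$. Finally, $\nabla\phi(\tilde x)=\nabla f(\tilde x)+\mathcal A_0^*(\lambda+\rho\mathcal A(\tilde x))$, so $(\tilde x,\lambda+\rho\mathcal A(\tilde x))$ is the required solution. ∎

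### 5.2 Proofs of the lower bounds

Throughout this subsection, $\sigma=4\epsilon/D_X$. Thus $\alpha/\sigma=\kappa/4\ge2$.

**Proof of Theorem 6:** For a), take the instance of Lemma 10 with

$$A=\operatorname{diag}(\sigma,\alpha),\qquad\lambda^*=(D_\Lambda,0).\tag{16}$$

Each update changes the first coordinate of the multiplier by at most $\rho\sigma D_X/2=2\rho\epsilon$. This coordinate starts at zero and, by Lemma 10, must reach $D_\Lambda-\rho\epsilon$. This takes at least $(\nu-1)/2\ge\nu/4$ updates.

For b), let $n=m=4(T+1)$, and put

$$p=\frac{\alpha+\sigma}2,\qquad q=\frac{\alpha-\sigma}2,\qquad r=\frac qp.$$

Let $B$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal, with $B_{i,i+1}=p$ for odd $i$ and $B_{i,i+1}=q$ for even $i$. It is $p$ times a permutation matrix plus a matrix of norm at most $q$. Its singular values therefore lie in $[\sigma,\alpha]$. Direct substitution shows that $z:=B^{-1}e_1$ has entries

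$$z_{2i-1}=0,\qquad z_{2i}=\frac{(-r)^{i-1}}p,\qquad i=1,\dots,2T+2.\tag{17}$$

Put $c=D_\Lambda/\|z\|$ and $f(x)=-c\langle e_1,x\rangle$. Let $V=[v_1,\dots,v_n]$ be any orthogonal matrix with $v_1=e_1$. Then $A=VBV^T$ and $\lambda^*=cVz$ satisfy $A\lambda^*=ce_1$. They therefore define an instance of Lemma 10 that belongs to $\mathcal P$. The data $f$, $X$ and $\mathcal A(0)$ do not depend on $V$.

We choose $V$ while the algorithm runs. Before query $t$, the columns $v_1,\dots,v_{2t-1}$ have been fixed. Extend this orthonormal system by $v_{2t}$ so that the query vector lies in the span of $v_1,\dots,v_{2t}$, and then by an arbitrary $v_{2t+1}$. Since $B$ is tridiagonal, these columns determine the answer, however $V$ is completed.

After at most $T$ queries, choose further columns so that the output $\lambda$ lies in the span of $v_1,\dots,v_{2T+2}$, and complete $V$. On the resulting instance, the algorithm makes exactly these queries and returns $\lambda$.

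By (17), the norm of the second half of $z$ is $r^{T+1}$ times that of the first half. Lemma 10 now gives

$$\rho\epsilon\ge\|\lambda-\lambda^*\|\ge\frac{D_\Lambda r^{T+1}}{\sqrt{1+r^{2T+2}}}\ge\frac{D_\Lambda r^{T+1}}{\sqrt2}.$$

Hence $(T+1)\ln(1/r)\ge\ln(\nu/\sqrt2)\ge\frac12\ln\nu$. The claim follows because

$$\ln\frac1r\le\frac{2\sigma}{\alpha-\sigma}\le\frac{4\sigma}\alpha=\frac{16}\kappa.$$

∎

**Proof of Theorem 7:** Use the instance (16) with $x_{-1}=(-D_X/2,0)$. Every subproblem receives at least one iteration, so the bound $\nu/4$ follows from the proof of Theorem 6(a).

All points and multipliers remain on the first coordinate axis, and we identify them with scalars. Put $y=-D_X/2$, $h=2\rho\epsilon$ and $\mu_k=D_\Lambda-\lambda_k$. The objective of subproblem $k$ and the multiplier update become

$$\phi_k(x)=-\sigma\mu_kx+\frac{\rho\sigma^2}2x^2,\qquad\mu_{k+1}=\mu_k-\rho\sigma x_k.$$

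In particular, $\phi_k'(y)=-\sigma(\mu_k+h)$ and $|\mu_{k+1}-\mu_k|\le h$.

Let $J=\lfloor\nu/2\rfloor\ge\nu/4$. Then $\mu_0\ge Jh$, while $\mu_N<h$ by Lemma 10. For each $j=1,\dots,J$, there is therefore an index $k$ with $\mu_k\ge jh>\mu_{k+1}$. This index satisfies $jh\le\mu_k<(j+1)h$, so different values of $j$ give different indices. It also satisfies $x_k>0$, and hence $x_k-y>D_X/2$.

By (5) with $u=y$, and by convexity,

$$\frac{\gamma_k}2(x_k-y)^2\le\phi_k(y)-\phi_k(x_k)\le\sigma(\mu_k+h)(x_k-y).$$

Since $\mu_k+h\le3jh$, it follows that $\gamma_k\le12\sigma jh/D_X=96j\gamma_*$. Subproblem $k$ thus receives at least $\sqrt{8M_\rho/\gamma_k}\ge\kappa/\sqrt{12j}$ iterations. Summing over $j$ gives a total of at least

$$\kappa\sqrt{J/12}\ge\kappa\sqrt{\nu/48}\ge\kappa\sqrt\nu/7.$$

∎

## 6 Concluding remarks

Single-loop primal-dual methods such as that of Chambolle and Pock [3] reach accuracy $\epsilon$ for averaged iterates in $\mathcal O(\epsilon^{-1})$ steps. Anchored methods such as that of Yoon and Ryu [22] do the same for saddle-point residuals. Neither these results nor Corollary 5(b) conflict with Theorem 6, whose lower bound concerns the stopping test of [9].

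For fixed $\rho$ and small $\epsilon$, that test demands more than an $(\epsilon,\epsilon)$-primal-dual solution. On the instance (16), with $\lambda$ on the first axis, the pair $(0,\lambda)$ is such a solution as soon as $\|\lambda-\lambda^*\|\le D_X/4$. By contrast, $\epsilon$-stationarity requires $\|\lambda-\lambda^*\|\le\rho\epsilon$.

Three points remain open.

1. For the plain warm start, our upper and lower bounds differ by a factor of at most $\sqrt{\log\nu}$. We do not know whether the anchor is needed to close this gap.
2. The upper bounds hold for every $\rho>0$, but we have shown them to be tight only when $\rho\|\mathcal A\|^2\ge L_f$.
3. Proposition 1 is proved for the one-projection form of Nesterov's method. We do not know whether it holds for the two-projection form used in [9].

## References

[1] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16:697–725, 2006.

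[2] M. X. Burns and J. Liang. Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks. arXiv:2602.17878, 2026.

[3] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40:120–145, 2011.

[4] J. Chen and I. Loris. On starting and stopping criteria for nested primal-dual iterations. arXiv:1806.07677, 2018.

[5] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

[6] M. R. Hestenes. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, 4:303–320, 1969.

[7] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. In *Conference on Learning Theory*, 2019.

[8] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 188:192–219, 2021.

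[9] G. Lan and R. D. C. Monteiro. Iteration-complexity of first-order augmented Lagrangian methods for convex programming. Manuscript, April 30, 2009. Published in *Mathematical Programming*, 155:511–547, 2016. Statement numbers refer to the manuscript.

[10] Z. Lu and Z. Zhou. Iteration-complexity of first-order augmented Lagrangian methods for convex conic programming. *SIAM Journal on Optimization*, 33, 2023.

[11] A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175, 1992.

[12] Y. E. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

[13] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[14] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, editor, *Optimization*, pages 283–298. Academic Press, 1969.

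[15] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

[16] A. Sujanani, S. Ghadimi, and H. Wolkowicz. Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170, 2026.

[17] Q. Tran-Dinh, A. Alacaoglu, O. Fercoq, and V. Cevher. An adaptive primal-dual framework for nonsmooth convex minimization. arXiv:1808.04648, 2018.

[18] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington, 2008.

[19] G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

[20] A. Vyguzov and F. Stonyakin. An inexact augmented Lagrangian method for $(L_0,L_1)$-smooth convex optimization. arXiv:2609.00261, 2026.

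[21] Y. Xu. Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming. arXiv:1711.05812, 2017.

[22] T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm. In *International Conference on Machine Learning*, 2021.
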